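# Approximation Limits of Node Selection for Routing Attacks in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an adversary can choose $K$ nodes to hijack in order to minimize the *no-loss throughput* of a network. Wu and Modiano proved that this problem is NP-hard, and solved it when no candidate node is upstream of another. For arbitrary acyclic networks and every fixed $\epsilon>0$, we give a polynomial-time algorithm with approximation ratio $(1+\epsilon)^K$. Our main result is a matching lower bound under an assumption that is also necessary: a polynomial-time algorithm with ratio $2^{o(K)}$ exists for acyclic networks if and only if FPT = W[1]. The lower bound holds even if every node may be hijacked and splits its traffic evenly by default. We also show that ratio $2^{N^{1-\epsilon}}$ is NP-hard in $N$-node networks. Finally, we achieve ratio $O(K^{\lfloor h/2\rfloor})$ in acyclic networks whose paths contain at most a fixed number $h$ of candidates. Under the Strongish Planted Clique Hypothesis, this ratio and the exponent $O(1/\epsilon)$ in the running time of the first algorithm are optimal up to constant factors.

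## I. Introduction

A hijacked router can overload a distant link without injecting any traffic, simply by changing how it divides packets among its next hops. Each intrusion is costly, so an adversary can afford only a few. An operator therefore needs to know how much traffic the network is sure to carry when any $K$ of its vulnerable nodes are hijacked, and which nodes are the most dangerous.

Wu and Modiano [1] formalized this question through the no-loss throughput, the largest arrival rate that overloads no link. They found the optimal attack in polynomial time when the hijacked nodes are given. For the *node selection* problem, they proved NP-hardness, observed that enumeration handles constant $K$, and gave an exact algorithm for *parallel* candidates, none of which is upstream of another [1, Theorems 7 and 8].

This paper asks how far that algorithm can be extended. To our knowledge, no approximation guarantee or approximation lower bound was known beyond the parallel case. The difficulty is that hijacked nodes reinforce each other: two nodes in series may be harmless separately and devastating together. The submodularity behind related selection problems on Markov chains [2], [3] is therefore absent. Known hardness results for BGP hijacking [4], traffic injection [5] and link removal [6] concern different adversaries.

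Our contributions are the following.

(i) *Approximation Algorithm*: In acyclic networks we achieve ratio $(1+\epsilon)^K$ in time $L^{O(1/\epsilon)}$, where $L$ is the input length (Theorem 1).

(ii) *Limit of Approximation*: Ratio $2^{o(K)}$ is achievable in polynomial time in acyclic networks exactly when FPT = W[1] (Theorem 2). Under the Strongish Planted Clique Hypothesis (SPCH) of [7], the exponent $O(1/\epsilon)$ cannot be improved either (Theorem 3).

(iii) *NP-Hardness*: Unless P = NP, no polynomial-time algorithm has ratio $2^{N^{1-\epsilon}}$, and none has any finite ratio when nodes are selected to maximize loss in multi-hop networks (Theorem 4).

(iv) *Beyond Parallel Candidates*: If every path of an acyclic network contains at most $h$ candidates, with $h\ge2$ fixed, then ratio $O(K^{\lfloor h/2\rfloor})$ is achievable, and it is optimal under SPCH (Theorem 5).

We use several known ideas. Our representation of attacks is a form of the performance difference identity [8], and our algorithm combines rounded trade-off tables [9] with random eviction as in paging [10]. The lower bounds amplify a gap by self-composition, as in [11], and use the link between efficient approximation schemes and fixed-parameter algorithms [12]. We do not use ETH or Gap-ETH, whose refutation has recently been reported [13], [14].

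Section II defines the problem, and Section III gives the algorithm. Section IV proves the lower bounds. Section V treats networks with few candidates on each path.

## II. Network Model and Problem Definition

### A. Network Model

We use the multi-hop model of [1]. The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes, a source $s$ and a destination. It is acyclic unless stated otherwise. Link $(i,j)$ has a capacity $c_{ij}$, which is a positive rational or $\infty$. Every node $i$ other than the destination has rational default dispatch ratios $x_{ij}\ge0$ on its outgoing links, with $\sum_jx_{ij}=1$. Traffic exceeding a link's capacity is lost.

We view a packet as a random walk that follows the dispatch ratios. If it crosses $(i,j)$ with probability $p_{ij}$, then the no-loss throughput is
$$\lambda^*=\min_{(i,j)\in\mathcal E}c_{ij}/p_{ij}.$$

### B. Problem Definition

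An *attack* selects a set $S$ of at most $K$ nodes from a given set $\mathcal V_{cand}$ and changes their dispatch ratios arbitrarily. The node selection problem is to find an attack minimizing $\lambda^*$. An algorithm has *ratio* $\rho$ if its attack always satisfies $\lambda^*_{ALG}\le\rho\lambda^*_{OPT}$.

In the *target problem*, we are instead given a node $t$ and maximize the probability $P$ that a packet visits $t$. The two problems reduce to each other with the same budget and ratio. To minimize $\lambda^*$, subdivide each link in turn by a new target node and keep the best attack found. Conversely, replace the outgoing links of $t$ by one unit-capacity link to the destination and make all other capacities infinite, so that $\lambda^*=1/P$.

Our algorithms solve the target problem. We number the nodes in topological order and discard all candidates that do not precede $t$. By prepending a new source, we may assume that $s$ is not a candidate.

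All functions $f$ in running times are computable. A ratio $2^{o(K)}$ means a computable integer function $\rho(K)$ with $(\log\rho(K))/K\to0$. We rely on three published results.

- FPT = W[1] if and only if $k$-Clique can be decided in $n$-vertex graphs in time $f(k)n^{O(1)}$ [15].
- Deciding whether a graph contains the complete bipartite graph $K_{k,k}$ is W[1]-hard with parameter $k$ [16].
- SPCH asserts that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm detects a clique of size $n^\delta$ planted in $G(n,1/2)$. *Densest $k$-Subgraph* asks for $k$ vertices inducing the most edges. Under SPCH, even on graphs containing a $k$-clique, it has no constant-factor approximation in time $f(k)n^{o(k)}$ [7, Theorem 8] and no $o(k)$-approximation in time $f(k)n^{O(1)}$ [7, Theorem 2].

## III. Node Selection in Acyclic Networks

In this section, we describe an attack by one nonnegative number per hijacked node. We then show that an algorithm can forget all but a few of these numbers.

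### A. Problem Formulation

Let $V_S(w)$ be the largest probability of reaching $t$ from $w$ when $S$ is hijacked. Then $V_S(t)=1$, $V_S(w)=0$ for $w>t$, and for $w<t$,
$$
V_S(w)=\begin{cases}\max_{j:(w,j)\in\mathcal E}V_S(j),&w\in S,\\ \sum_jx_{wj}V_S(j),&w\notin S.\end{cases}\tag{1}
$$
This recursion also gives an optimal routing on $S$, with one next hop per hijacked node. It remains to choose $S$.

For a candidate $v$ and a function $U$ on the nodes, define $T_vU$ backward through the order by
$$
(T_vU)(w)=\begin{cases}U(w),&w>v,\\ \max_{j:(v,j)\in\mathcal E}U(j),&w=v,\\ \sum_jx_{wj}(T_vU)(j),&w<v.\end{cases}
$$
Every coordinate of $T_vU$ is monotone, convex and positively homogeneous in $U$. If $v$ precedes all nodes of $S$, then $V_{S\cup\{v\}}=T_vV_S$.

Let $g(w,u)$ be the probability that a packet at $w$ visits $u$ under default routing, with $g(u,u)=1$. For a vector $a\ge0$ indexed by nodes, put
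$$U_a(w)=\sum_ug(w,u)a_u.$$
Let $D$ be the product of the denominators of all default ratios, so $\log D=O(L)$. A path uses each link at most once. Hence $g(w,u)$, $V_S(w)$ and $\sum_jx_{wj}V_S(j)$ are all multiples of $1/D$.

**Proposition 1.**

1. *If $v$ precedes the support of $a$, then $T_vU_a=U_{a'}$, where $a'$ extends $a$ by*
$$a'_v=\max_{j:(v,j)\in\mathcal E}U_a(j)-U_a(v)\ge0.\tag{2}$$
2. *Every $V_S$ equals $U_a$ for a vector $a$ supported on $S\cup\{t\}$, with $a_t=1$ and all entries in $\{0\}\cup[1/D,1]$.*
3. *Let $a\ge0$ be supported on $S\cup\{t\}$ with $a_t=1$, and let $\kappa\ge1$. If every $u\in S$ has an out-neighbor $j$ with $U_a(u)\le\kappa U_a(j)$, then $U_a\le\kappa^{|S|}V_S$.*

*Proof.* We have $g(w,u)=\sum_jx_{wj}g(j,u)$ for $w\ne u$. Thus $U_a$ equals its default average at every node outside the support of $a$. At $v$, this gives the inequality in (2). The function $U_{a'}=U_a+a'_vg(\cdot,v)$ then satisfies all three cases in the definition of $T_vU_a$, which proves part 1.

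For part 2, start from $V_\emptyset=g(\cdot,t)$ and apply part 1 to the nodes of $S$ in decreasing order. This gives $a_u=V_S(u)-\sum_jx_{uj}V_S(j)$, which is a multiple of $1/D$ in $[0,1]$.

For part 3, backward induction using (1) gives $U_a(w)\le\kappa^{|\{u\in S:\,u\ge w\}|}V_S(w)$. ∎

### B. Approximation Algorithm

For a positive integer $b$, the *$b$-rounding* of $y\in(0,1]$ is $\lfloor y2^z\rfloor2^{-z}$, where $z$ is the integer with $b\le y2^z<2b$. It reduces $y$ by a factor of at most $1+1/b$. Zero is left unchanged.

Algorithm 1 keeps a table of keys $(k,a)$, where $a$ has at most $b$ nonzero entries. With each key it stores one witness set of $k$ nodes.

> **Algorithm 1: Node selection with memory $b$**
>
> 1. Insert the key $(0,a)$, where $a$ is the unit vector at $t$, with witness $\emptyset$.
> 2. Process the candidates $v$ in decreasing order. For each key $(k,a)$ present before $v$ is processed, with $k<K$ and witness $S$:
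>    - Form $a'$ by (2), and replace $a'_v$ by its $b$-rounding.
>    - If $a'$ has at most $b$ nonzero entries, insert $(k+1,a')$. Otherwise insert the $b+1$ keys obtained from $(k+1,a')$ by zeroing one nonzero entry.
>    - Give each new key the witness $S\cup\{v\}$. Existing keys keep their witnesses.
> 3. Return the witness of a key maximizing $U_a(s)$, routed according to (1).

**Theorem 1.** *For $0<\epsilon\le1$, node selection in acyclic networks has a deterministic $(1+\epsilon)^K$-approximation running in time $L^{O(1/\epsilon)}$.*

*Proof.* Let $b=\lceil3/\epsilon\rceil$. If $K\le b$, enumerate all sets. Otherwise run Algorithm 1.

Every key and its witness satisfy $U_a\le V_S$. This holds initially, is preserved by the monotone operator $T_v$, and survives any decrease of $a$. In particular, all entries of $a$ are at most 1.

Let $v_1>\dots>v_m$ be an optimal set, and put $S_i=\{v_1,\dots,v_i\}$. Follow the sequence of keys that hijacks exactly these nodes, zeroing a uniformly random nonzero entry whenever one must be zeroed. This gives random keys $(i,a^{(i)})$, all of which are in the table.

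At each step, an entry survives with probability at least $b/(b+1)$, and rounding reduces it by a factor of at most $1+1/b$. Put $\gamma=(1+1/b)^{-2}$. Jensen's inequality and induction give, pointwise,
$$
\mathbb E\,U_{a^{(i)}}\ \ge\ \gamma\,\mathbb E\,T_{v_i}U_{a^{(i-1)}}\ \ge\ \gamma\,T_{v_i}\big(\mathbb E\,U_{a^{(i-1)}}\big)\ \ge\ \gamma^iV_{S_i}.
$$
Some key therefore has $U_a(s)\ge\gamma^KV_{S_m}(s)$. Since $1/\gamma\le1+\epsilon$, the ratio follows.

It remains to count the keys. If all entries of $a$ are multiples of $2^{-z}$, then a nonzero value of (2) is at least $2^{-z}/D$. Its rounding uses an exponent of at most $z+\log_2(2bD)$. All exponents are thus at most $K\log_2(2bD)$, and each entry has $L^{O(1)}$ possible values. The table has $L^{O(b)}$ keys. ∎

The intuition is that a packet is heading toward only one hijacked node at a time. A random eviction discards that node with probability at most $1/(b+1)$, however large the network is.

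## IV. Limit of Approximation

In this section, we show that the exponential dependence on $K$ cannot be removed unless FPT = W[1]. Call an instance *uniform* if it has exactly one link of finite capacity, and every node other than the destination is a candidate and splits its traffic evenly by default.

### A. Construction of Hard Networks

Let $H$ be a simple graph with $n$ vertices, and let $1\le k\le n$. For vertex sets $A,B$, let $E_H(A,B)$ count the adjacent ordered pairs in $A\times B$, and define
$$
\theta(A,B)=\frac{E_H(A,B)}{k^2}\exp\Big(2-\frac{|A|+|B|}{k}\Big).
$$
The exponential factor prices the nodes used. It accounts for an adversary who moves budget from one part of the network to another.

**Proposition 2.** *If $H$ contains no $K_{k,k}$, then $\theta(A,B)\le1-1/(8k^2)$ for all $A,B$. In any graph, given $A,B$, one can find in polynomial time at most $2k$ vertices inducing at least $\theta(A,B)k^2/15$ edges.*

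*Proof.* Put $q=|A|+|B|$ and $\psi(x)=x^2e^{2-2x}$. Since $E_H(A,B)\le q^2/4$, we have $\theta\le\psi(q/(2k))$. The function $\psi$ increases up to $\psi(1)=1$ and then decreases.

If $q=2k$ and there is no $K_{k,k}$, then $E_H(A,B)\le k^2-1$. If $q\ne2k$, we use $\ln(1+y)\le y-y^2/3$ for $|y|\le1/2$ to get
$$\theta\le\max_\pm\psi\Big(1\pm\frac1{2k}\Big)\le e^{-1/(6k^2)}\le1-\frac1{8k^2}.$$

For the second claim, $A\cup B$ induces at least $\frac12\theta k^2e^{q/k-2}$ edges. This suffices if $|A\cup B|\le2k$, because $2e^2<15$. Otherwise, repeatedly delete a vertex of minimum degree until $2k$ remain. The fraction of edges retained is at least $\binom{2k}2/\binom q2\ge\frac12(2k/q)^2$. At least $\theta k^2/(4\psi(q/(2k)))\ge\theta k^2/4$ edges remain. ∎

For $r\ge1$, the *base network* has budget $K=2kr$ and consists of $r$ stages in series. Stage $i$ leads from node $o_i$ to node $o_{i+1}$, where $o_1=s$ and $o_{r+1}=t$. There are also $W=128n^2$ *drains*, each with a single link to the destination. Every stage has its own three nodes $u^{(1)},u^{(2)},u^{(3)}$ for each vertex $u$ of $H$, connected as follows.

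- Node $o_i$ links to all $n$ nodes $u^{(1)}$.
- Node $u^{(1)}$ links to $u^{(2)}$ and to $W-1$ drains.
- Node $u^{(2)}$ links to $v^{(3)}$ for every neighbor $v$ of $u$, and to $n-\deg(u)$ drains.
- Node $v^{(3)}$ links to $o_{i+1}$ and to $W-1$ drains.

All default splits are even. The candidates are the nodes $u^{(1)}$ and $u^{(3)}$. Node $t$ has one unit-capacity link to the destination, and all other capacities are infinite. Thus $\lambda^*=1/P$.

To obtain the *uniform network*, replace each node $w$ of type $o_i$ ($i\le r$) or $u^{(2)}$ by a *mixer*. This consists of $w$ followed by $K+1$ layers of $2Kn$ nodes each. Node $w$ links to the whole first layer, and consecutive layers are completely connected. Every node of the last layer links to the $n$ original out-neighbors of $w$. All splits are again even, and every node other than the destination is now a candidate. Both networks have size polynomial in $n$ and $K$.

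**Proposition 3.** *In either network, if $H$ contains $K_{k,k}$, then some attack has $P\ge(k/n)^{2r}$. Conversely, from any attack one can read off sets $A,B$ such that*
$$P\le2\Big(\frac kn\Big)^{2r}\Big(\theta(A,B)+\frac1{16k^2}\Big)^r.\tag{3}$$

*Proof.* Let $A,B$ be the sides of a $K_{k,k}$. In each stage, hijack $u^{(1)}$ for $u\in A$ and $v^{(3)}$ for $v\in B$, and route away from the drains. Each stage is then crossed with probability at least $k^2/n^2$.

For the converse, consider the base network first. Let $A_i$ and $B_i$ be the vertices whose first and third nodes, respectively, are hijacked in stage $i$. A candidate that is not hijacked avoids the drains with probability $1/W$. The stage is therefore crossed with probability at most
$$n^{-2}\big(E_H(A_i,B_i)+n^2/W\big).$$
The budget constraint gives $\prod_i\exp(2-(|A_i|+|B_i|)/k)\ge1$. Multiplying by this product and using $e^2/128<1/16$, we obtain
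$$P\le\Big(\frac kn\Big)^{2r}\prod_{i=1}^r\Big(\theta(A_i,B_i)+\frac1{16k^2}\Big).$$
Take the pair with the largest $\theta$.

In the uniform network, suppose that $k_w$ nodes of the mixer of $w$ are hijacked. Among $\{w\}$ and the first $K$ layers, at least one set contains no hijacked node. After that set, the packet is uniformly distributed over the next layer. From there it behaves like a default packet until it meets a hijacked node. A default packet visits any given node of the remaining layers with probability $1/(2Kn)$. The packet thus leaves for each original out-neighbor with probability at most
$$\frac1n+\frac{k_w}{2Kn}=\frac1n\Big(1+\frac{k_w}{2K}\Big).$$
A path crosses each mixer at most once, and $\sum_wk_w\le K$. Hijacking mixer nodes therefore multiplies the probability of each base-network path by at most $e^{1/2}<2$. ∎

### B. The Approximation Threshold

We now state the main result.

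**Theorem 2.** *For node selection in acyclic networks, the following are equivalent.*

(a) *FPT = W[1].*

(b) *For every $\epsilon\in(0,1]$, ratio $1+\epsilon$ is achievable in time $f(K,\epsilon)L^{O(1)}$.*

(c) *Ratio $2^{o(K)}$ is achievable in polynomial time.*

(d) *Ratio $2^{o(K)}$ is achievable on uniform instances in time $f(K)L^{O(1)}$.*

*Proof.* Appendices A and B prove (a)⇒(b) and (b)⇒(c). The implication (c)⇒(d) is immediate.

For (d)⇒(a), let $\rho$ be the ratio in (d). Given $H$ and $k$, search for an integer $r$ with
$$2\rho(2kr)\Big(1-\frac1{16k^2}\Big)^r<1.$$
One exists because $(\log\rho(K))/K\to0$, and the search depends only on $k$. Run the algorithm on the uniform network with $r$ stages, and compute $P$ for its attack.

If $H$ contains $K_{k,k}$, then $P\ge(k/n)^{2r}/\rho(2kr)$. Otherwise, Propositions 2 and 3 give
$$P\le2\Big(\frac kn\Big)^{2r}\Big(1-\frac1{16k^2}\Big)^r<\frac{(k/n)^{2r}}{\rho(2kr)}.$$
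This decides whether $H$ contains $K_{k,k}$ in time $f'(k)n^{O(1)}$, so FPT = W[1] by [16]. ∎

Thus every exponential base above 1 is achievable in polynomial time, while any subexponential ratio would make Clique fixed-parameter tractable. The reduction only compares $P$ with a threshold. It therefore also applies to an operator who merely wants to estimate $\lambda^*_{OPT}$.

### C. Running Time

The same networks show that the exponent in Theorem 1 has the right order, even for budgets much larger than $1/\epsilon$.

**Theorem 3.** *Under SPCH, no algorithm achieves ratio $(1+\epsilon)^K$ for all $\epsilon$ in time $f(K,\epsilon)L^{o(1/\epsilon)}$. This holds even on uniform instances with $K\ge K_0(\epsilon)$, for any computable $K_0$.*

*Proof.* Let $H$ contain a $k'$-clique with $k'\ge4$. Put $k=\lfloor k'/2\rfloor$ and $\epsilon=1/k$, and choose an integer $r\ge\max\{1,K_0(\epsilon)\}$ depending only on $k$. Since $H$ contains $K_{k,k}$, such an algorithm finds an attack on the uniform network with $P\ge e^{-2r}(k/n)^{2r}$.

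By (3), we obtain $A,B$ with $\theta(A,B)\ge e^{-2}/2-1/64>1/20$. Proposition 2 then gives at most $k'$ vertices inducing at least $k^2/300$ edges. This approximates Densest $k'$-Subgraph within a constant in time $f'(k')n^{o(k')}$, contrary to [7, Theorem 8]. ∎

### D. NP-Hardness and Loss Maximization

Placing copies of the Set Cover network of [1, Theorem 7] in series gives a bound that needs only P ≠ NP.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. Given an acyclic instance with finite capacities and an arrival rate $\lambda>2^{N^{1-\epsilon}}$, it is NP-hard to distinguish the following cases.*

- *Some attack has $\lambda^*=1$ and causes loss $\lambda-1$.*
- *Every attack has $\lambda^*\ge\lambda$ and causes no loss.*

*Proof.* Take a Set Cover instance with $m$ elements, $n$ sets and bound $k\le n$, in which every element lies in some set. In each of $r$ stages, an entry node splits traffic evenly among $m$ element nodes. Each element node links to the nodes of the sets containing it, and each set node links to the next entry.

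The element and set nodes are the candidates. By default, they send everything over a direct link to the destination. The exit of the last stage has a unit-capacity link to the destination. Let $K=r(m+k)$, $r=2mR$ and $\lambda=2^R$, and give all other links capacity $\lambda$. Taking $R$ to be a large enough fixed power of $m+n$ ensures $R>N^{1-\epsilon}$.

If there is a cover of size $k$, hijack it and all element nodes in every stage. All traffic can then be sent to the unit-capacity link.

Suppose there is no such cover. Call an element *served* in a stage if its node and an adjacent set node are both hijacked. Let stage $i$ have $q_i$ hijacked nodes and $d_i$ unserved elements. At most $2d_i$ further nodes would serve every element, so
$$q_i+2d_i\ge m+k+1.$$
Summing over the stages gives $\sum_id_i\ge r/2$. The fraction of traffic reaching the unit-capacity link is at most $\prod_i(1-d_i/m)\le e^{-R}<1/\lambda$. No other link can be overloaded. ∎

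**Remark.** Theorem 1 does not extend to networks with cycles unless P = NP. Take one stage of the last construction, with $K=m+k$ and infinite capacities. Follow its exit by a unit-capacity link to a non-candidate node, which sends a fraction $\delta$ to the destination and returns the rest to the entry. With a cover, the load on that link per unit arrival can be made $1/\delta$. Without one, the stage passes a fraction of at most $1-1/m$, so the load is less than $m$. Taking $\delta=2^{-N^c}/m$ rules out ratio $2^{N^c}$ for every constant $c$.

## V. Beyond Parallel Candidates

In this section, we assume that every directed path contains at most $h$ candidates. For $h=1$ the candidates are parallel, and [1] gives an exact algorithm. We show that every two further candidates cost one factor of $K$.

**Theorem 5.** *If every path of an acyclic network contains at most $h$ candidates, then node selection has a polynomial-time algorithm with ratio $2^h\sum_{i=0}^{\lfloor h/2\rfloor}\binom Ki$. Under SPCH, for every fixed $h\ge2$, no algorithm running in time $f(K)L^{O(1)}$ has ratio $o(K^{\lfloor h/2\rfloor})$ on these networks.*

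*Proof.* The algorithm is given in Appendix C. For the lower bound, let $H$ contain a $k'$-clique, and put $k=\lfloor k'/2\rfloor$. Use the base network with $r=\lfloor h/2\rfloor$ stages, whose paths contain at most $2r\le h$ candidates.

An algorithm with ratio $\rho=o(K^r)$ returns an attack with $P\ge(k/n)^{2r}/\rho$. By (3), we obtain $A,B$ with
$$\theta(A,B)\ge(2\rho)^{-1/r}-\frac1{16k^2}=\omega(1/k).$$
Proposition 2 yields at most $k'$ vertices inducing $\omega(k)$ edges. This is an $o(k')$-approximation for Densest $k'$-Subgraph, contrary to [7, Theorem 2]. ∎

## VI. Conclusion

In acyclic networks, node selection for no-loss throughput can be approximated within $(1+\epsilon)^K$ in polynomial time for every fixed $\epsilon$. A subexponential ratio is possible if and only if FPT = W[1]. Under SPCH, we also determined the order of the running-time exponent and the best ratio when paths contain few candidates.

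These are worst-case results, and our hard networks have large degrees and widely separated capacities. It remains open whether the lower bound of Theorem 2 holds for even splitting with bounded out-degree, and whether Theorems 3 and 5 follow from standard worst-case assumptions.

## Appendix

### A. Proof of Theorem 2, (a)⇒(b)

The value of an attack depends jointly on all its nodes. We show that a nearly equal lower bound can be certified by conditions on pairs of nodes, so that a clique algorithm can find the attack.

Let $S=\{u_1<\dots<u_k\}$ be an optimal set of minimum size, and let $P^*=V_S(s)$. The algorithm tries the empty set and every size $k\le K$, so assume $k\ge1$ and $P^*>0$. Let $j_i$ be an optimal next hop of $u_i$, and put $j_0=s$ and $u_{k+1}=t$. A node of value zero could be removed from $S$, so $V_S(u_i)=V_S(j_i)>0$ for $1\le i\le k$. Set
$$d=\lceil20k/\epsilon\rceil,\qquad R=d(k+1),\qquad\kappa=\frac{1+1/d}{1-2/d}.$$

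*Step 1: Rounding the optimum.* Write $V_S=U_a$ as in Proposition 1. Let $\tilde a_l$ be the $d$-rounding of $a_{u_l}$, so that $\tilde a_{k+1}=1$. For $0\le i\le k$, let $\sigma_i$ be the power of two for which $y_i=V_S(j_i)/\sigma_i$ lies in $[R,2R)$. The nonzero numbers $a_{u_l}$ and $V_S(j_i)$ lie in $[1/D,1]$. Hence all $\tilde a_l$ and $\sigma_i$ belong to lists of size $O(dL)$ that can be computed without knowing $S$.

For $1\le l\le k+1$, define integers in $[0,2R]$ by
$$
\alpha_{il}=\Big\lceil\frac{g(u_i,u_l)\tilde a_l}{\sigma_i}\Big\rceil\quad(1\le i\le k),\qquad
\beta_{il}=\Big\lfloor\frac{g(j_i,u_l)\tilde a_l}{\sigma_i}\Big\rfloor\quad(0\le i\le k).
$$
Since $k+1\le y_i/d$, we have $\sum_l\alpha_{il}\le(1+1/d)y_i$ and $\sum_l\beta_{il}\ge(1-2/d)y_i$. Consequently,
$$\sum_l\alpha_{il}\le\kappa\sum_l\beta_{il}\qquad(1\le i\le k),\tag{4}$$
$$\sigma_0\sum_l\beta_{0l}\ge(1-2/d)P^*.\tag{5}$$

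*Step 2: Reduction to Clique.* Enumerate $\sigma_0$ and all integer arrays $\alpha,\beta$ with entries in $[0,2R]$ that satisfy (4). There are at most $f(k,\epsilon)L$ choices. For each choice, seek tuples $(u_i,j_i,\tilde a_i,\sigma_i)$ for $1\le i\le k$. Here $u_i$ is a candidate, $j_i$ is an out-neighbor of $u_i$, and $\tilde a_i,\sigma_i$ come from the lists. Keeping $j_0=s$, $u_{k+1}=t$ and $\tilde a_{k+1}=1$ fixed, require $u_1<\dots<u_k$ and
$$g(u_i,u_l)\tilde a_l\le\alpha_{il}\sigma_i,\qquad g(j_i,u_l)\tilde a_l\ge\beta_{il}\sigma_i\tag{6}$$
over the index ranges of Step 1.

Each requirement involves at most two tuples. Form a $k$-partite graph whose $i$th part contains the tuples that meet all requirements involving only position $i$. Join two tuples from different parts if they meet their joint requirements. The solutions are exactly the $k$-cliques of this graph, which has size $(dL)^{O(1)}$. Under (a), we find a clique, if there is one, in time $f'(k,\epsilon)L^{O(1)}$ by deleting vertices while a clique remains. We evaluate every node set found using (1) and return the best.

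*Step 3: Value of the output.* For the choice of $\sigma_0,\alpha,\beta$ made in Step 1, a clique exists. Take any such clique, let $S'$ be its node set, and regard its numbers $\tilde a_l$ as a vector on $S'\cup\{t\}$. By (4) and (6), $U_{\tilde a}(u_i)\le\kappa U_{\tilde a}(j_i)$ for each $i$. Part 3 of Proposition 1, together with (5) and (6), gives
$$V_{S'}(s)\ge\kappa^{-k}U_{\tilde a}(s)\ge\kappa^{-k}(1-2/d)P^*.$$
Finally, $\kappa\le1+6/d$ and $(1-2/d)^{-1}\le1+4/d$. The ratio is at most $e^{10k/d}\le e^{\epsilon/2}\le1+\epsilon$. ∎

### B. Proof of Theorem 2, (b)⇒(c)

We split an optimal attack into short attacks joined at single nodes. For nodes $p<q\le t$, let $F(p,q,k)$ be the largest probability of reaching $q$ from $p$ when at most $k$ candidates in the interval $[p,q)$ are hijacked.

Fix $1\le b\le K$. A *chain* consists of nodes $s=p_0<\dots<p_m=t$ and budgets $k_0,\dots,k_{m-1}\le b$ with sum at most $K$. Its value is $\prod_iF(p_i,p_{i+1},k_i)$. The intervals are disjoint, so attacks on the segments combine into one attack whose probability is at least the product of theirs.

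We claim that some chain with $m\le K/b+1$ has value at least $(eb)^{-K/b}P^*$, where $P^*$ is the optimum. Fix an optimal attack on a set $S$. The *window* of a node $p$ consists of the first $b$ nodes of $S$ at or after $p$, or all of them if there are fewer. Assign *anchors* to each path from $s$ to $t$ as follows. The first anchor is $s$. Each later anchor is the next node of $S\cup\{t\}$ on the path that lies outside the window of the current anchor.

Each intermediate anchor is preceded by a full window, and these windows are disjoint. There are therefore at most $K/b$ intermediate anchors. The number of possible anchor sequences is at most
$$\sum_{i\le K/b}\binom Ki\le(eb)^{K/b}.$$
The paths sharing some one sequence thus have total probability at least $(eb)^{-K/b}P^*$.

Between consecutive anchors $p_i$ and $p_{i+1}$, these paths use changed ratios only at nodes in the window of $p_i$. That window lies in $[p_i,p_{i+1})$; let $k_i$ be its size. The total probability of the paths is at most $\prod_iF(p_i,p_{i+1},k_i)$, which proves the claim.

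By (b) with $\epsilon=1$, we can find an attack within a factor 2 of $F(p,q,k)$ in time $f(k)L^{O(1)}$. Do so for all $p,q$ and all $k\le b$. Then maximize the product of the resulting probabilities by dynamic programming over the last node and the budget used. By the claim, the ratio is at most $2(2eb)^{K/b}$.

Choose $b=b(K)$ to be the largest integer at most $K$ such that $f(1),\dots,f(b)$ can be computed within $K$ steps and are all at most $K$. Take $b=1$ if there is no such integer. The running time is then polynomial. Since $b(K)$ is computable and tends to infinity, the ratio is $2^{o(K)}$. ∎

### C. The Algorithm of Theorem 5

A *plan* consists of:

- anchors $s=p_0<\dots<p_m=t$, where $p_1,\dots,p_{m-1}$ are candidates;
- an out-neighbor $p_i'$ of each intermediate anchor $p_i$, with $p_0'=s$;
- sets $S_i$ of candidates strictly between $p_i$ and $p_{i+1}$.

Its cost is $m-1+\sum_i|S_i|$, and its score is
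$$
\prod_{i=0}^{m-1}\Big[g(p_i',p_{i+1})+\sum_{u\in S_i}g(p_i',u)\max_{j:(u,j)\in\mathcal E}g(j,p_{i+1})\Big].\tag{7}
$$
Given $p_i,p_i',p_{i+1}$ and $|S_i|$, the best $S_i$ is found by sorting, as in the parallel algorithm of [1]. Dynamic programming over the last anchor and the cost therefore finds, in polynomial time, a plan of cost at most $K$ with the largest score $Z$.

*The score is large.* Fix an optimal attack on a set $S$, with one next hop per hijacked node and probability $P^*$. For each path from $s$ to $t$, take its second, fourth and later even-numbered hijacked nodes as intermediate anchors. There are at most $\sum_{i\le h/2}\binom Ki$ anchor sequences.

For a given sequence, let $p_i'$ be the attack's next hop at each intermediate anchor, and let $S_i=S\cap(p_i,p_{i+1})$. This plan costs $|S|\le K$. A path with this sequence meets at most one hijacked node strictly between consecutive anchors, so the total probability of such paths is at most (7). Hence
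$$P^*\le Z\sum_{i\le h/2}\binom Ki.$$

*The score is nearly attained.* Hijack all nodes counted in the cost of the best plan. Each intermediate anchor forwards to $p_i'$. Each $u\in S_i$ tosses a fair coin between its default routing and the out-neighbor attaining the maximum in (7).

Expand (7) as a sum over paths. Each term specifies a path from $s$ to $t$ together with the coin outcomes along it, and different terms specify disjoint events. A path meets at most $h$ coins, so each event has probability at least $2^{-h}$ times its term. The attack therefore has $P\ge2^{-h}Z$, which gives the stated ratio. ∎
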